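# A short proof of the slow oracle inequalities for high-dimensional time-varying Aalen and Cox models

Claude

*Autonomous unpublished manuscript*

## Abstract

Alaya, Allart, Guilloux and Lemler stated slow oracle inequalities for weighted total-variation estimators in the time-varying Aalen and Cox models. We give one short, self-contained proof for both models, which invokes no concentration inequality. It applies to predictable covariates with almost surely bounded paths, and to all weights above an explicit data-driven threshold whose dominant term is the one those authors prescribe. The noise is controlled by a stochastic exponential in which the observed variance appears directly.

**Keywords.** Counting processes; Time-varying coefficients; Total-variation; Oracle inequalities; Stochastic exponential

**2010 MSC:** 62G08, 62N01

## 1 Introduction

When individuals are followed over a long period, both their covariates and the effects of these covariates on the risk may change. Aalen and Cox models with time-varying coefficients allow for this, at the cost of one unknown function per covariate. To handle many covariates, Alaya et al. 2018 penalize histogram estimators by a weighted total variation. Their main results, Theorems 1 and 2, are oracle inequalities with leading constant one and no condition on the Gram matrix.

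The difficulty in such results is that the weights must dominate a martingale whose predictable variation is not observed. The simplest solution we know of for counting processes is to prove an empirical Bernstein inequality, as in Gaïffas and Guilloux 2012, Theorem 3, or Hansen, Reynaud-Bouret, and Rivoirard 2015, Theorem 3. Lemler 2012 and Alaya, Gaïffas, and Guilloux 2015 also follow this route. It has four stages:

1. a Bernstein inequality for the noise, in terms of its predictable variation;
2. a second exponential inequality, for the difference between the predictable and observed variations;
3. an inversion, which replaces the first variation by the second;
4. a decomposition of the probability space according to the size of the variation.

We replace these stages by Markov's inequality for one sequence of stochastic exponentials. The predictable variation is never introduced, so stages 1 to 3 disappear. What remains of stage 4 is a union bound over a geometric sequence of scales. The same scales serve as truncation levels, so no prior bound on the covariates is needed.

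The ingredients have a long history. The stochastic exponential is the classical likelihood ratio of a point process (Brémaud 1981). In discrete time, a quadratic lower bound on $\log(1+y)$ produces the observed variance in Cesa-Bianchi, Mansour, and Stoltz 2007, Fan, Grama, and Liu 2015, and Wintenberger 2017. Union bounds over a sequence of exponential martingales go back to Darling and Robbins 1967. Howard et al. 2021 combine the last two ideas for bounded sequences, and theirs is the closest method to ours; see also Banerjee and Alquier 2026. Truncation at a level tied to the exponential parameter appears in de la Peña, Klass, and Lai 2004. The passage from a noise bound to an oracle inequality is the usual Lasso argument (Bickel, Ritov, and Tsybakov 2009). Our contribution is to assemble these ideas into a direct continuous-time proof.

The main text of Alaya et al. 2018 gives only the dominant term of the weights. The full formula and the proofs are in a supplement that was not available to us, so we cannot compare lower-order terms with theirs. We therefore prove the theorems for all weights above a threshold, and check that this covers both published families of data-driven bounds (Corollary 1). The fast rates announced for that supplement are not considered here.

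Sections 2 and 3 set out the models and the estimators, and Section 4 states the results. The Supplementary Material below contains all proofs. Theorems 1 and 2 need only its Sections S1 and S2.

## 2 Framework and models

We observe $(X_i(t),Y_i(t),N_i(t))_{t\in[0,\tau]}$ for $n$ independent individuals. Their joint filtration $(\mathcal F_t)$ satisfies the usual conditions. The covariate process $X_i=(X_i^1,\dots,X_i^p)$ and the censoring process $Y_i\in[0,1]$ are predictable. The counting process $N_i$ has the finite compensator

$$\Lambda_i(t)=\int_0^tY_i(s)\lambda_\star(s,X_i(s))\,ds,$$

so that $M_i=N_i-\Lambda_i$ is a local martingale. For a function $\beta:[0,\tau]\to\mathbb R^p$, write

$$\lambda^{\rm A}_\beta(t,X(t))=X(t)\beta(t),\qquad \lambda^{\rm M}_\beta(t,X(t))=\exp\big(X(t)\beta(t)\big).$$

The Aalen model is $\lambda_\star=\lambda_\star^{\rm A}=\lambda^{\rm A}_{\beta^\star}$ and the Cox model is $\lambda_\star=\lambda_\star^{\rm M}=\lambda^{\rm M}_{\beta^\star}$, where $\beta^\star$ is unknown.

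**Assumption 1.** *Almost surely, the paths of $X_1,\dots,X_n$ are bounded on $[0,\tau]$.*

The bound may be random and unknown. The assumption follows from the local boundedness that is customary in this framework (Andersen et al. 1993). We do not need the condition $\mathbb P[Y(\tau)>0]>0$ of Alaya et al. 2018.

Since $\Lambda_i$ is continuous, $N_i$ jumps at any fixed time with probability zero. By independence, almost surely no two individuals jump together.

## 3 Estimation procedures

### Penalized piecewise constant estimators

As in Murphy and Sen 1991, the candidates are histograms. A vector $\beta\in\mathbb R^{pL}$ is identified with the function whose $j$-th coordinate equals $\sqrt{L/\tau}\,\beta_{j,l}$ on $I_l=((l-1)\tau/L,\,l\tau/L]$. With the convention $\beta_{j,0}=0$, finite positive weights $\hat\gamma_{j,l}$ define the penalty

$$\|\beta\|_{{\rm gTV},\hat\gamma}=\sum_{j=1}^p\sum_{l=1}^L\hat\gamma_{j,l}\,|\beta_{j,l}-\beta_{j,l-1}|.$$

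Omitting the time variable, the least-squares and likelihood criteria are

$$\ell_n^{\rm A}(\beta)=\frac1n\sum_{i=1}^n\Big\{\int_0^\tau(X_i\beta)^2Y_i\,dt-2\int_0^\tau X_i\beta\,dN_i\Big\},$$

$$\ell_n^{\rm M}(\beta)=\frac1n\sum_{i=1}^n\Big\{\int_0^\tau e^{X_i\beta}Y_i\,dt-\int_0^\tau X_i\beta\,dN_i\Big\}.$$

In each model, $\hat\beta$ denotes any minimizer of $\ell_n(\beta)+\|\beta\|_{{\rm gTV},\hat\gamma}$ over $\mathbb R^{pL}$. The resulting intensities $\lambda_{\hat\beta}$ are written $\hat\lambda^{\rm A}$ and $\hat\lambda^{\rm M}$.

### Data-driven weights

Set

$$H_i^{j,l}(t)=\sqrt{\frac L\tau}\,X_i^j(t)\,\mathbf 1(t\in I_l\cup\dots\cup I_L),\qquad \hat V_{j,l}=\frac1n\sum_{i=1}^n\int_0^\tau (H_i^{j,l})^2\,dN_i .$$

Throughout, fix $q>1$ and a nondecreasing function $h:[1,\infty)\to[0,\infty]$ such that

$$C=2\sum_{k\ge0}e^{-h(q^k)}<\infty. \tag{1}$$

A convenient choice is $q=2$ and $h(r)=2\log(1+\log_2r)$, which gives $C=\pi^2/3$. Other choices are needed only for Corollary 1.

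**Definition 1.** Let $x>0$ and $u=x+\log(pL)$. Choose positive $\mathcal F_0$-measurable reference scales $b_{j,l}$, for instance $b_{j,l}=\sqrt{L/\tau}$. Put

$$\hat B_{j,l}=b_{j,l}\vee\max_i\sup_{t\le\tau}|H_i^{j,l}(t)|,\qquad \hat v_{j,l}=u+h\Bigg(\frac{\hat B_{j,l}+\sqrt{n\hat V_{j,l}/(2u)}}{b_{j,l}}\Bigg),$$

and define the thresholds

$$\hat w_{j,l}=q\Bigg(\sqrt{\frac{2\,\hat v_{j,l}\hat V_{j,l}}{n}}+\frac{\hat B_{j,l}\,\hat v_{j,l}}{n}\Bigg).$$

With the convenient choice above, $\hat v_{j,l}$ is $x+\log(pL)$ plus an iterated logarithm. The dominant term of $\hat w_{j,l}$ is then of order $(\hat V_{j,l}\log(pL)/n)^{1/2}$, as in Equation (12) of Alaya et al. 2018.

## 4 Theoretical guarantees

The losses are the empirical quadratic norm and the empirical Kullback divergence. With the intensities in the $i$-th term evaluated at $(t,X_i(t))$, they read

$$\|\lambda\|_n^2=\frac1n\sum_{i=1}^n\int_0^\tau\lambda^2\,Y_i\,dt,\qquad K_n(\lambda_\star,\lambda)=\frac1n\sum_{i=1}^n\int_0^\tau\Big(\lambda_\star\log\frac{\lambda_\star}{\lambda}-\lambda_\star+\lambda\Big)Y_i\,dt .$$

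**Theorem 1.** *In the Aalen model, grant Assumption 1, fix $x>0$, and suppose that $\hat\gamma_{j,l}\ge2\hat w_{j,l}$ for all $j,l$. With probability at least $1-Ce^{-x}$,*

$$\|\lambda_\star^{\rm A}-\hat\lambda^{\rm A}\|_n^2\le\inf_{\beta\in\mathbb R^{pL}}\Big(\|\lambda_\star^{\rm A}-\lambda_\beta^{\rm A}\|_n^2+2\|\beta\|_{{\rm gTV},\hat\gamma}\Big). \tag{2}$$

**Theorem 2.** *In the Cox model, grant Assumption 1, fix $x>0$, and suppose that $\hat\gamma_{j,l}\ge\hat w_{j,l}$ for all $j,l$. With probability at least $1-Ce^{-x}$,*

$$K_n(\lambda_\star^{\rm M},\hat\lambda^{\rm M})\le\inf_{\beta\in\mathbb R^{pL}}\Big(K_n(\lambda_\star^{\rm M},\lambda_\beta^{\rm M})+2\|\beta\|_{{\rm gTV},\hat\gamma}\Big). \tag{3}$$

These are inequalities (16) and (17) of Alaya et al. 2018. The threshold is doubled in Theorem 1 because of the factor 2 in $\ell_n^{\rm A}$. From now on, $d=2$ in the Aalen model and $d=1$ in the Cox model.

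Earlier weights rely on a bound for the integrands that is known in advance. They correspond to particular choices of $q$ and $h$. The indices $j,l$ are omitted in the next statement, whose conditions are required for every pair.

**Corollary 1.** *Suppose that $|H_i(t)|\le b$ for all $i$ and $t$, with $b$ as in Definition 1. Then (2), respectively (3), holds with probability at least $1-Ce^{-x}$ in each of the following cases.*

*(a) For some constants $c_1>\sqrt2$, $c_2>1$, $c>1$ and $\kappa>0$,*

$$\hat\gamma\ge d\Bigg(c_1\sqrt{\frac{(u+\hat\ell)\hat V}{n}}+c_2\,b\,\frac{u+\hat\ell}{n}\Bigg),\qquad \hat\ell=c\log\log\Big(e\vee\frac{\kappa n\hat V}{ub^2}\Big).$$

*Here $C$ depends only on these four constants, and $C<6$ for $(c_1,c_2,c,\kappa)=(2\sqrt2,2,2,1/2)$.*

*(b) For some positive constants $D,\varepsilon,\mu$ with $\mu>\phi(\mu):=e^\mu-\mu-1$, one has $n\hat V\le Db^2$ and*

$$\hat\gamma\ge\frac dn\sqrt{2(1+\varepsilon)u\hat W},\qquad \hat W=\frac{\mu n\hat V+b^2u}{\mu-\phi(\mu)}.$$

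*Here $C\le2+4\log\big(1+\sqrt{D/(2u)}\big)/\log(1+\varepsilon)$.*

Case (a) is the form of the deviation bound of Gaïffas and Guilloux 2012. For least squares with a total-variation penalty, Alaya, Gaïffas, and Guilloux 2015 use the coefficients $5.66>4\sqrt2$ and $9.31>4$, an iterated logarithm at least as large as ours with $c=2$ and $\kappa=1/2$, and the probability constant $12.85$. Weights with those constants are therefore covered, with $C<6$. Case (b) covers the weights of Hansen, Reynaud-Bouret, and Rivoirard 2015, which contain a further positive term. Their probability constant also grows logarithmically with $D$.

For covariates known at time zero, the observed supremum may serve as the bound $b$. For general predictable covariates, this substitution makes (3) false for every absolute constant $C$ (Section S4). This is why Definition 1 distinguishes $\hat B_{j,l}$ from $b_{j,l}$.

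## Supplementary Material

We use two basic facts from martingale theory. The integral of a locally bounded predictable process against a local martingale is a local martingale. A nonnegative local martingale started at 1 has expectation at most 1, by Fatou's lemma.

### S1 Control of the noise

**Proposition S1.** *Let $H_1,\dots,H_n$ be predictable with almost surely bounded paths. Let $b>0$ be $\mathcal F_0$-measurable and let $u>0$ be fixed. Set*

$$S=\sum_i\int_0^\tau H_i\,dM_i,\qquad Q=\sum_i\int_0^\tau H_i^2\,dN_i,\qquad B=b\vee\max_i\sup_{t\le\tau}|H_i(t)|,$$

*and $v=u+h\big((B+\sqrt{Q/(2u)})/b\big)$. With probability at least $1-Ce^{-u}$,*

$$|S|\le q\big(\sqrt{2Qv}+Bv\big).$$

*Proof.* For an integer $k\ge0$ and a sign $\pm$, put $a=bq^{k+1}$ and $G_i=\pm(H_i/a)\mathbf 1(|H_i|<a)$. The $G_i$ are predictable with values in $(-1,1)$. Consider

$$E_t=\exp\Big(\sum_i\int_0^t\log(1+G_i)\,dN_i-\sum_i\int_0^tG_i\,d\Lambda_i\Big).$$

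At a jump of $N_i$, this process is multiplied by $1+G_i$. Between jumps, $dE=-E\sum_iG_i\,d\Lambda_i$. Hence $E_t=1+\sum_i\int_0^tE_{s-}G_i(s)\,dM_i(s)$ is a positive local martingale, and $\mathbb E[E_\tau]\le1$. By Markov's inequality and (1), with probability at least $1-Ce^{-u}$,

$$\log E_\tau\le u+h(q^k)\quad\text{for all }k\ge0\text{ and both signs}. \tag{4}$$

Fix an outcome satisfying (4). We may assume $v<\infty$. Let $m=B+\sqrt{Q/(2v)}$. Since $m\ge b$, there is $k\ge0$ with $bq^k\le m<bq^{k+1}=a$. Since $v\ge u$ and $h$ is nondecreasing,

$$u+h(q^k)\le u+h(m/b)\le v.$$

Moreover $a>B$, so $G_i=\pm H_i/a$ on this outcome. For $|y|<1$, the power series of the logarithm gives

$$\log(1+y)\ge y-\frac12\sum_{r\ge2}|y|^r=y-\frac{y^2}{2(1-|y|)}.$$

Applying this at each jump, we obtain for both signs

$$\pm\frac Sa-\frac{Q}{2a(a-B)}\le\log E_\tau\le v.$$

Finally, $a-B>\sqrt{Q/(2v)}$ and $a\le qm$, so

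$$|S|\le\frac{Q}{2(a-B)}+av\le\sqrt{\frac{Qv}2}+qmv\le q\big(\sqrt{2Qv}+Bv\big).\qquad\square$$

### S2 Proof of Theorems 1 and 2

Let $Z_{j,l}=n^{-1}\sum_i\int_0^\tau H_i^{j,l}\,dM_i$. Apply Proposition S1 to each of the $pL$ families $(H_i^{j,l})_i$, with $u=x+\log(pL)$. With probability at least $1-Ce^{-x}$, we have $d|Z_{j,l}|\le d\hat w_{j,l}\le\hat\gamma_{j,l}$ for all $j,l$. We work on this event.

Put $Z(\beta)=n^{-1}\sum_i\int_0^\tau X_i\beta\,dM_i$. By telescoping, $X_i\beta=\sum_{j,l}(\beta_{j,l}-\beta_{j,l-1})H_i^{j,l}$ on $(0,\tau]$. Therefore, for every $\beta\in\mathbb R^{pL}$,

$$d\,|Z(\beta)|=d\,\Big|\sum_{j,l}(\beta_{j,l}-\beta_{j,l-1})Z_{j,l}\Big|\le\|\beta\|_{{\rm gTV},\hat\gamma}. \tag{5}$$

Let $R(\beta)$ be $\|\lambda^{\rm A}_\star-\lambda^{\rm A}_\beta\|_n^2$ or $K_n(\lambda^{\rm M}_\star,\lambda^{\rm M}_\beta)$, according to the model. Expanding $R$ and substituting $\lambda_\star Y_i\,dt=dN_i-dM_i$ gives, in both models,

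$$R(\beta)=\rho+\ell_n(\beta)+d\,Z(\beta),\qquad \rho=R(0)-\ell_n(0).$$

The terms $\ell_n(\beta)$ and $Z(\beta)$ are finite by Assumption 1. If $\rho=+\infty$, then $R\equiv+\infty$ and there is nothing to prove. Otherwise we use (5), the minimality of $\hat\beta$, and (5) again:

$$R(\hat\beta)\le\rho+\ell_n(\hat\beta)+\|\hat\beta\|_{{\rm gTV},\hat\gamma}\le\rho+\ell_n(\beta)+\|\beta\|_{{\rm gTV},\hat\gamma}\le R(\beta)+2\|\beta\|_{{\rm gTV},\hat\gamma}.$$

Taking the infimum over $\beta$ proves both theorems. $\square$

### S3 Proof of Corollary 1

Here $\hat B=b$, so $\hat v=u+h(\hat r)$ with $\hat r=1+\sqrt{n\hat V/(2ub^2)}$. It suffices to choose $q$ and $h$ so that $\hat\gamma\ge d\hat w$.

(a) Take $q=\min(c_1/\sqrt2,c_2)$ and $h(r)=c\log\log\big(e\vee2\kappa(r-1)^2\big)$. Then $\hat v=u+\hat\ell$, which gives $\hat\gamma\ge d\hat w$. The series (1) converges because its terms are $O(k^{-c})$. For the stated numerical values, $q=2$. Since $2\log(2^k-1)\ge k$ for $k\ge2$, we then have $C\le2\big(1+\sum_{k\ge1}k^{-2}\big)<6$.

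(b) Take $q=\sqrt{1+\varepsilon}$. Let $h=0$ on $[1,1+\sqrt{D/(2u)}]$ and $h=\infty$ beyond. Then $\hat v=u$, and counting the nonzero terms in (1) gives the bound on $C$. Since $\mu>\phi(\mu)\ge\mu^2/2$, we have $\mu<2$, and the Cauchy–Schwarz inequality yields

$$\Big(\sqrt{2un\hat V}+bu\Big)^2\le\frac{2un\hat V}{1-\mu/2}+\frac{b^2u^2}{\mu/2}\le2u\hat W.$$

Hence $\hat\gamma\ge d\hat w$. $\square$

### S4 The role of the reference scale

Consider the Cox model with $n=p=L=1$, $Y\equiv1$ and $\beta^\star=0$, so that $N$ is a unit-rate Poisson process. For $T>1$, the stopping time $\sigma=\inf\{t\ge T:N(t)=N(t-T)\}$ is almost surely finite. Take $X=\sqrt\tau H$, where $H(t)=2^{N(t-)}\mathbf 1(0<t\le\sigma)$.

On $\{\sigma\le\tau\}$, the observed supremum of $H$ is $B^*=2^{N(\sigma)}$, and

$$\int_0^\tau H\,dN\le B^*,\qquad \hat V\le(B^*)^2,\qquad\int_0^\tau H\,dt\ge TB^*.$$

Thus $(\ell_n^{\rm M})'(0)\ge(T-1)B^*$. Define $\hat\gamma$ by equality in Corollary 1(a), with $B^*$ in place of $b$. Then $\hat\gamma\le c_xB^*$ on this event, where $c_x$ depends on neither $T$ nor $\tau$.

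For $T>c_x+1$, zero is therefore not a minimizer. The left side of (3) is then positive, while its right side is zero. For any fixed $x$, this happens with probability at least $\mathbb P[\sigma\le\tau]$, which tends to 1 as $\tau\to\infty$.
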